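# Functional Regression with Reconstructed Curves: Necessary and Sufficient Resolution for Rank Stability and Oracle Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-weighted smoother computed from reconstructed curves may differ from the same smoother computed from the latent curves. Bouabsa and Alshahrani gave a sufficient resolution condition for this difference to be negligible, assuming polynomial small-ball probabilities and a radial-density bound. We obtain necessary and sufficient conditions without either assumption. For bounded distance errors and any continuous radial law, we compute the worst local rank displacement, sharpen its rate, and characterize same-sample equivalence. For every infinite-dimensional Gaussian design and every Gaussian measurement scheme, we show that one explicit index decides whether any estimator can reproduce the exact-curve fit. At critical resolution we derive the limiting neighbor overlap and the law of the paired difference. For Brownian-bridge predictors observed at $p$ equispaced points, the threshold is $p\gg(\log n)^3$ with fixed measurement noise and $p\gg(\log n)^{3/2}$ without noise. Least-squares reconstruction attains both thresholds. All results concern a fixed target.

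**Keywords:** functional regression; nearest neighbors; reconstructed curves; rank stability; small-ball probability; Gaussian measure

**MSC:** 62G08; 62R10; 60G15

## 1. Introduction

Local regression on functional predictors depends on which training curves are closest to a target. These curves are usually recovered from finitely many noisy measurements, so the observed neighbors need not be the latent ones. We determine how accurately the curves must be measured for the fitted value to agree, up to a negligible fraction of its standard error, with the value computed from exact curves.

The closest result is Theorem 7 of Bouabsa and Alshahrani [1]. Consider $n$ curves, $k$ neighbors, a neighborhood radius $h$, and distance errors at most $\delta=o(h)$. Suppose that the distance to the target has distribution function $F(t)\sim ct^d$, $d\ge1$, and density $O(t^{d-1})$. Their theorem bounds the local rank displacement, divided by $k$, by $O_p(\delta/h+\log n/k)$. Same-sample equivalence follows under undersmoothing when $k/\log n\to\infty$. The authors point out that their condition is only sufficient and is not asserted for infinite-dimensional Gaussian curves. The logarithmic term is a further obstacle there. For a Brownian bridge, $h^2\asymp1/\log(n/k)$, so undersmoothing forces $k=o(\log n)$.

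Other work on imperfect predictors has different targets. Forzani et al. [2] give sufficient conditions for transferring consistency and risk rates to discretized curves. Xing et al. [3] study the predictive regret of nearest neighbors under perturbation, and Guha Niyogi and Dey [4] study regression with measurement error in Banach spaces. Hall and Miller [5] determine how far a ranking of scalar scores survives noise. Vandaele et al. [6] and Sao [7] analyze neighbor relations under high-dimensional noise and random projection, respectively. Kannan et al. [8] obtain matching noise thresholds for recovering a nearest neighbor that is separated from the others by a multiplicative gap. Local functional regression has no such gap, because the relevant distances crowd near the boundary of the neighborhood.

Our Gaussian analysis uses exponential tilting followed by a local limit theorem. This is the classical route to exact small-ball asymptotics; see Sytaya [9], Dembo et al. [10], and Lifshits [11]. We extend it to the joint law of an exact and a reconstructed distance. The dependence structure that appears at critical resolution is that of Hüsler and Reiss [12]. Conditional-mean reconstruction of curves is also an established method [13].

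The main result is Theorem 3. Table 1 compares our conclusions with those of [1].

**Table 1.** Relationship of the principal results to [1].

| Setting | Result in [1] | Result proved here |
|---|---|---|
| Bounded errors, polynomial small balls | Rate $\delta/h+\log n/k$; $\delta=o(h)$ suffices if $k\gg\log n$ | Rate $\delta/h+\log k/k$; $\delta=o(h)$ is necessary and sufficient whenever $k\to\infty$ (Corollary 1) |
| Bounded errors, any continuous radial law | No explicit rate | Upper and lower bounds; exact equivalence criterion (Theorem 2) |
| Infinite-dimensional Gaussian curves | Outside Theorem 7 | Exact criterion, necessary for all estimators (Theorem 3); critical limit law (Theorem 4) |
| Finite-rank curves, grid noise $\tau$ | $ph^2/(\tau^2\log n)\to\infty$ suffices | $ph^2/\tau^2\to\infty$ suffices and is sharp (Proposition 2) |
| Grid data, eigenvalues of order $j^{-\alpha}$ | Outside Theorem 7 | Exact threshold for $p$ (Theorem 5) |

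Section 2 gives the model and two reductions. Section 3 treats bounded errors, and Section 4 treats Gaussian measurements. Section 5 evaluates the conditions for grid observations. Sections 6 and 7 discuss scope and conclude.

## 2. Model, Assumptions, and Rank Linearization

We work in the framework of [1]. The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., with $X_i$ in a separable Hilbert space $\mathcal H$ and $Y_i=m(X_i)+\varepsilon_i$. For a fixed target $x$ and reconstructions $\widetilde X_i,\tilde x$, put $D_i=\|X_i-x\|$ and $\widetilde D_i=\|\widetilde X_i-\tilde x\|$. Their ranks are $r_i$ and $\tilde r_i$, with ties resolved by index. With $K(u)=(1-u)_+$, define

$$
w_i=\frac2kK\Big(\frac{r_i}{k+1}\Big),\quad \widetilde w_i=\frac2kK\Big(\frac{\tilde r_i}{k+1}\Big),\quad \widehat m_k=\sum_iw_iY_i,\quad \widetilde m_k=\sum_i\widetilde w_iY_i. \tag{1}
$$

Each weight vector sums to one. An estimator $\check m$ is *oracle equivalent* if $\sqrt k(\check m-\widehat m_k)\to_p0$.

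Let $F$ be the distribution function of $D_i$ and $H$ its quantile function. Write $q=k/n$, $h=H(q)$, and $\bar h=H(2q)$. Dependence on $n$ is usually suppressed, and the index $i$ is dropped for a generic observation. The sigma-field $\mathcal G_n$ contains the latent curves, their measurements, and all reconstructions. We assume the following throughout.

- **(A1)** $F$ is continuous, $F(0)=0<F(t)$ for $t>0$, $k\to\infty$, and $q\to0$.
- **(A2)** $|m(z)-m(x)|\le L\|z-x\|^\beta$ for all $z$, where $0<\beta\le1$, and $\sqrt k\,\bar h^\beta=O(1)$.
- **(A3)** Given $\mathcal G_n$, the errors are independent and centered. Their variances $\sigma^2(X_i)$ are bounded away from zero, and their fourth moments are uniformly bounded.

Assumption (A2) allows both undersmoothing and the choice of $k$ that balances bias and variance. Statements about ranks alone use only (A1).

In a *measurement experiment*, $\widetilde X_i$ is computed from an observation $O_i$. The triples $(X_i,O_i,Y_i)$ are i.i.d. and independent of the measurements of the target. Lower bounds against arbitrary estimators use one more condition, which prevents a response from encoding its curve.

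- **(A4)** The conditional law of $Y$ given $(X,O)$ is bounded below by a fixed measure $\nu$ with $\int(y-m(x))^2\nu(dy)>0$.

This holds when $m$ is bounded and the errors in (A3) are conditionally Gaussian, as in the simulation scenarios of [1].

We repeatedly use one elementary bound. Let $c_i$ be $\mathcal G_n$-measurable coefficients that vanish outside a set $\mathcal I$. Cauchy–Schwarz for the regression part and conditional Chebyshev for the errors give

$$
\sum_{i\in\mathcal I}D_i^{2\beta}=O_p(1)\quad\Longrightarrow\quad\sum_ic_i\{Y_i-m(x)\}=O_p(\|c\|_2). \tag{2}
$$

The first lemma replaces ranks by probabilities, a standard step for rank-based smoothers (compare Stute [14]). Put $U_i=F(D_i)/q$.

**Lemma 1** (Rank linearization). *We have*

$$
\sqrt k\{\widehat m_k-m(x)\}=\frac2{\sqrt k}\sum_iK(U_i)\{Y_i-m(x)\}+o_p(1). \tag{3}
$$

*In a measurement experiment with nonrandom $\tilde x$, suppose that $\widetilde D$ has a continuous distribution function $\widetilde F$, and put $\widetilde U_i=\widetilde F(\widetilde D_i)/q$. If*

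$$
\mathbb E[D^2;\widetilde U\le2]=O(q\bar h^2), \tag{4}
$$

*then (3) also holds for $\widetilde m_k$ and $\widetilde U_i$. If in addition $\mathbb E\{K(\widetilde U)-K(U)\}^2=o(q)$, then $\widetilde m_k$ is oracle equivalent.*

**Proof.** Exact distances satisfy (4), so it is enough to treat $\widetilde m_k$. Let $\mathcal I=\{i:\widetilde U_i\le2\}$ and $M(u)=\#\{i:\widetilde U_i\le u\}$. Then $|\mathcal I|/k\to_p2$ and $\tilde r_i=M(\widetilde U_i)$. Doob's inequality for the martingale $\{M(u)-ku\}/(1-qu)$ gives $\sup_{u\le2}|M(u)-ku|=O_p(\sqrt k)$.

Hence $c_i=\widetilde w_i-2K(\widetilde U_i)/k$ is $O_p(k^{-3/2})$ uniformly on $\mathcal I$. It vanishes outside $\mathcal I$ when $|\mathcal I|\ge k$, so $\|c\|_2=O_p(1/k)$. Jensen's inequality and (4) give $\mathbb E\sum_{\mathcal I}D_i^{2\beta}=O(k\bar h^{2\beta})=O(1)$. Thus (2) proves the expansion. For the last claim, apply (2) with $c_i=2k^{-1/2}\{K(\widetilde U_i)-K(U_i)\}$. □

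In the next lemma, an estimator may use all observations and responses. It may also depend on $x$, on $m$, and on the laws of the design and errors.

**Lemma 2** (Information required for equivalence). *In a measurement experiment satisfying (A4), an oracle-equivalent estimator can exist only if*

$$
\mathbb E\operatorname{Var}\{K(U)\mid O\}=o(q). \tag{5}
$$

**Proof.** Put $\chi_i=K(U_i)\{Y_i-m(x)\}$. Independently for each $i$, draw a conditionally independent copy $\chi_i'$ of $\chi_i$ given $(O_i,Y_i)$. The two arrays have the same joint law with the observed data. By (3), an oracle-equivalent estimator approximates both normalized sums. Therefore $S=k^{-1/2}\sum_i(\chi_i-\chi_i')\to_p0$.

The summands are i.i.d. and centered, with second and fourth moments $O(q)$. Hence $\mathbb ES^4=O(1)$, and uniform integrability gives

$$
2q^{-1}\mathbb E\operatorname{Var}(\chi\mid O,Y)=\mathbb ES^2\to0.
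$$

Let $f(O,Y)=\mathbb E\{K(U)\mid O,Y\}$. By (A4),

$$
\mathbb E\operatorname{Var}(\chi\mid O,Y)\ge\int(y-m(x))^2\,\mathbb E\{K(U)-f(O,y)\}^2\,\nu(dy).
$$

For every $y$, the inner expectation is at least $\mathbb E\operatorname{Var}\{K(U)\mid O\}$. This proves (5). □

## 3. Worst-Case Rank Stability for Arbitrary Designs

For a deterministic $\delta=\delta_n>0$, let $\mathcal E_\delta=\{\max_i|\widetilde D_i-D_i|\le\delta\}$. The local displacement studied in [1] is

$$
\rho^{\rm loc}=k^{-1}\max\{|r_i-\tilde r_i|:\min(r_i,\tilde r_i)\le k\}.
$$

In terms of the ordered distances, define

$$
N_j=\#\{l>j:D_{(l)}\le D_{(j)}+2\delta\},\qquad \rho^*=k^{-1}\max_{j\le k}N_j.
$$

**Theorem 1** (Exact worst-case displacement). *On $\mathcal E_\delta$, every $i$ satisfies $|r_i-\tilde r_i|\le N_{\min(r_i,\tilde r_i)}$. Hence $\rho^{\rm loc}\le\rho^*$. Almost surely, some reconstruction satisfying $\mathcal E_\delta$ attains equality.*

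**Proof.** If $\tilde r_i>r_i$, each curve that overtakes $i$ has exact distance in $(D_i,D_i+2\delta]$. There are $N_{r_i}$ such curves. If $j=\tilde r_i<r_i$, at least one of the $j$ exact nearest neighbors follows $i$ in the reconstructed order. Thus $D_i\le D_{(j)}+2\delta$, and $r_i-j\le N_j$.

For equality, choose a maximizing $j$ and take $\tilde x=x$. Move the $j$th neighbor radially to distance $D_{(j)}+\delta$, and every other curve to distance $(D_i-\delta)_+$. Almost surely no two distances differ by exactly $2\delta$, so the $j$th neighbor receives rank $j+N_j$. □

The population counterpart of $\rho^*$ is the crowding modulus

$$
\omega(a)=\frac1q\sup_{0\le t\le H(aq)}\{F(t+2\delta)-F(t)\},\qquad 0<a\le2.
$$

We say that *uniform equivalence* holds if $\widetilde m_k$ is oracle equivalent for every sequence of reconstructions satisfying (A3) and $\mathbb P(\mathcal E_\delta)\to1$.

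**Theorem 2** (Distribution-free crowding criterion).

*(i) If $k\le n/15$, then with probability at least $1-k^{-1}-e^{-k/4}$,*

$$
\rho^*\le2\omega(2)+\frac{2\log k}{k}. \tag{6}
$$

*For each fixed $a<1$, also $\rho^*\ge\omega(a)/2-O_p(1/k)$.*

*(ii) Uniform equivalence holds if and only if $\omega(a)\to0$ for every $a<1$.*

**Proof.** Given $D_{(j)}=t$, the count $N_j$ is binomial with $n-j$ trials and success probability $\{F(t+2\delta)-F(t)\}/\{1-F(t)\}$. For $t\le H(aq)$ and $a\le2$, its mean is at most $k\omega(a)/(1-2q)$. Since $(e-1)/(1-2q)\le2$, its conditional exponential moment $\mathbb Ee^{N_j}$ is at most $e^{2k\omega(a)}$. Consequently,

$$
\mathbb P\{N_j>2k\omega(a)+2\log k,\ D_{(j)}\le H(aq)\}\le k^{-2}. \tag{7}
$$

Sum over $j\le k$ with $a=2$, and use the Chernoff bound $\mathbb P(D_{(k)}>\bar h)\le e^{-k/4}$. This proves (6).

For the lower bound, let $t$ attain $\omega(a)$ and let $M$ count the distances in $(t,t+2\delta]$. With probability tending to one, fewer than $k$ distances are at most $t$. On that event $k\rho^*\ge M-1$. The count $M$ is binomial with mean $k\omega(a)$, so Chebyshev's inequality gives $\mathbb P\{M<k\omega(a)/2-u\}\le1/(2u)$ for $u>0$. This completes (i).

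For sufficiency in (ii), fix $0<a'<a<1$. With probability tending to one, $D_{(\lfloor a'k\rfloor)}\le H(aq)$, and (7) gives $\max_{j\le a'k}N_j=o(k)$. By Theorem 1, indices with $\min(r_i,\tilde r_i)\le a'k$ then have weight differences $o(1/k)$, uniformly. For all other indices, both weights are at most $2\{1-a'+o(1)\}/k$. At most $2k$ differences are nonzero, so

$$
k\|\widetilde w-w\|_2^2\le8(1-a')^2+o_p(1).
$$

As $a'$ is arbitrary, the left side tends to zero in probability. Moreover, $F(2\delta)\le q\omega(a)$ implies $2\delta\le h$ eventually. With probability tending to one, every weighted curve therefore has $D_i\le D_{(k)}+2\delta\le2\bar h$. The weight differences sum to zero, so (2) gives equivalence.

For necessity, suppose $\omega(a)\ge c>0$ along a subsequence, for some $a<1$. Fix $0<c'<\min(c,1-a)$ and put $b=\lfloor c'k\rfloor$. With probability tending to one, the maximizing interval $(t,t+2\delta]$ contains $b$ distances with consecutive ranks not exceeding $k$. Their range is shorter than $2\delta$. Move these curves radially, in reversed order, to points close enough to the midpoint of that range. Leave the other curves unchanged, and change nothing on the exceptional event.

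This reconstruction uses no responses and satisfies $\mathcal E_\delta$. Outside the exceptional event,

$$
k\|\widetilde w-w\|_2^2=\frac{4b(b^2-1)}{3k(k+1)^2}\to\frac43c'^3.
$$

Take two conditionally independent copies of $\sqrt k(\widetilde m_k-\widehat m_k)$ given $\mathcal G_n$. By (A3), their difference has second moment bounded below and fourth moment bounded above. It cannot tend to zero in probability, so equivalence fails. □

The sufficiency argument uses only the Hölder bound and an upper variance bound near $x$. It therefore also applies under the local response assumptions of [1].

**Corollary 1** (Regularly varying small balls). *Suppose that $F$ is regularly varying at zero with any index $d>0$. Then $\rho^*\to_p0$, uniform equivalence, and $\delta=o(h)$ are equivalent. Under the design assumptions of Theorem 7 in [1], with $\delta=o(h)$ and $\mathbb P(\mathcal E_\delta)\to1$,*

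$$
\rho^{\rm loc}=O_p\Big(\frac\delta h+\frac{\log k}k\Big).
$$

*The order $\delta/h$ is attained whenever $\delta/h\ge\log k/k$.*

**Proof.** The monotone functions $t\mapsto F(th)/q$ converge to $t^d$, uniformly on bounded intervals. Hence $\bar h\asymp h$, and $\delta=o(h)$ implies $\omega(2)\to0$. Covering $[0,H(q/2)]$ by intervals of length $2\delta$ gives $\omega(1/2)\ge1/(2\lceil h/(2\delta)\rceil)$. Under the density bound, $\omega(2)=O(\delta h^{d-1}/q)=O(\delta/h)$. All claims now follow from Theorems 1 and 2. □

## 4. Oracle Equivalence for Gaussian Curves

The reconstruction that proves necessity in Theorem 2 is adversarial. We now determine the resolution needed in a given measurement experiment.

Let $X\sim N(0,\Sigma)$ have infinite rank, with eigenpairs $(\lambda_j,\phi_j)$ and $\lambda_j>0$. We take $\mathcal H$ to be the support of $X$, so the $\phi_j$ form a basis. The target $x=\sum_jx_j\phi_j$ is arbitrary. No decay rate is imposed on the summable sequence $(\lambda_j)$.

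### 4.1. The Tilted Design and a Joint Local Limit

For $\theta>0$, put

$$
V=\Sigma(I+\theta\Sigma)^{-1},\qquad\mu=-(I+\theta\Sigma)^{-1}x,
$$

and let $v_j=\lambda_j/(1+\theta\lambda_j)$. The function $\operatorname{tr}V+\|\mu\|^2$ decreases continuously from $\mathbb ED^2$ to zero. For large $n$, there is therefore a unique $\theta=\theta_n$ such that

$$
\operatorname{tr}V+\|\mu\|^2=h^2, \tag{8}
$$

and $\theta\to\infty$. Define

$$
Z=X-x,\qquad T=\frac\theta2(D^2-h^2),\qquad\frac{d\mathbb Q}{d\mathbb P}=\frac{e^{-T}}{\mathbb Ee^{-T}}.
$$

Under $\mathbb Q$, we have $Z\sim N(\mu,V)$, and $T$ is centered with variance

$$
s^2=\theta^2\sum_j(v_j^2/2+v_j\mu_j^2)\le\theta h^2.
$$

Since $\theta v_j\to1$ for each $j$, both $s$ and $\theta h^2$ tend to infinity. Also $\theta\|V\|\le1$, where $\|\cdot\|$ denotes the operator norm for operators.

Let $g$ be a sequence that is standard Gaussian under $\mathbb Q$ and of which $Z$ is an affine function. Consider centered quadratic polynomials

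$$
W=\langle b,g\rangle+\tfrac12\{\langle g,Bg\rangle-\operatorname{tr}B\}, \tag{9}
$$

where $b\in\ell^2$ and $B$ is symmetric and trace class. Their variance is $\|b\|^2+\frac12\operatorname{tr}B^2$. We call a sequence of such polynomials *$\gamma$-admissible*, for $\gamma\ge0$, if

$$
\|B\|\to0,\qquad\operatorname{Var}_{\mathbb Q}W\to\gamma^2,\qquad\operatorname{Cov}_{\mathbb Q}(T,W)=o(s).
$$

A polynomial (9) whose variance tends to zero is $0$-admissible, and adding it to another polynomial preserves $\gamma$-admissibility. Below, $G$ is a standard normal variable with distribution function $\Phi$.

**Lemma 3** (Joint local limit). *We have $q\sim\mathbb Ee^{-T}/(s\sqrt{2\pi})$. If $W$ is $\gamma$-admissible, then for each real $z$, uniformly in $t\in\mathbb R$,*

$$
q^{-1}\mathbb E[e^{zW};T\in dt]=e^t\Big\{\exp\Big(\frac{z^2\gamma^2}2-\frac{t^2}{2s^2}\Big)+o(1)\Big\}\,dt. \tag{10}
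$$

*Moreover,*

$$
q^{-1}\mathbb E\psi(T,W)\to\int e^t\,\mathbb E\psi(t,\gamma G)\,dt \tag{11}
$$

*whenever $\psi$ is continuous almost everywhere for the limiting measure and $|\psi(t,w)|\le c(1+t_+)\mathbf 1\{\min(t,t+w)\le c\}$ for some $c$.*

**Proof.** Diagonalizing $B$ shows that, for $|z|\|B\|\le1/2$,

$$
\log\mathbb E_{\mathbb Q}e^{zW}=\tfrac12z^2\operatorname{Var}_{\mathbb Q}(W)\{1+O(|z|\|B\|)\}. \tag{12}
$$

We first prove a density limit. Consider $\sum_j\{c_jg_j+d_j(g_j^2-1)/2\}$ with variance $s_0^2\to\infty$, where $0\le d_j\le2$ and at least eight $d_j$ exceed $1/2$. By (12), this sum divided by $s_0$ is asymptotically standard normal. The characteristic function of the unnormalized sum has modulus

$$
\prod_j(1+u^2d_j^2)^{-1/4}\exp\Big\{-\frac{u^2c_j^2}{2(1+u^2d_j^2)}\Big\}.
$$

This is at most $(1+u^2/4)^{-2}$. Because $\log(1+v)\ge v/(1+v)$, it is also at most $\exp\{-s_0^2u^2/(2+8u^2)\}$. The geometric mean of these bounds is at most

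$$
(1+u^2/4)^{-1}\exp\{-s_0^2\min(u^2,1)/20\}.
$$

After normalization, the characteristic function is thus dominated by $e^{-u^2/20}$ on $|u|\le s_0$, and the integral of its modulus over $|u|>s_0$ tends to zero. Fourier inversion gives uniform convergence of the normalized density to the standard normal density.

Now write $T$ in the form (9), with coefficients $(a,A)$. The nonzero eigenvalues of $A$ are $\theta v_j$, and $\|a\|\le s$. Tilt $\mathbb Q$ by $e^{zW}$. Under the new law, $g$ has covariance $S=(I-zB)^{-1}$ and mean $g_0=zSb$, where $\|S-I\|\to0$ and $\|g_0\|=O(1)$. Using $S-I=zBS=zB+z^2BSB$, the new mean of $T$ is

$$
\langle a,g_0\rangle+\tfrac12\langle g_0,Ag_0\rangle+\tfrac12\operatorname{tr}\{A(S-I)\}
=z\operatorname{Cov}_{\mathbb Q}(T,W)+z^2\langle a,BSb\rangle+O(1)=o(s).
$$

The new coefficients of $T$ are $S^{1/2}(a+Ag_0)$ and $S^{1/2}AS^{1/2}$, so its variance is $s^2\{1+o(1)\}$. By the min–max principle, the eigenvalues of $S^{1/2}AS^{1/2}$ eventually meet the conditions of the preceding paragraph. Together with (12), this gives, uniformly in $t$,

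$$
s\sqrt{2\pi}\,\mathbb E_{\mathbb Q}[e^{zW};T\in dt]=\Big\{\exp\Big(\frac{z^2\gamma^2}2-\frac{t^2}{2s^2}\Big)+o(1)\Big\}\,dt.
$$

Since $q=\mathbb Ee^{-T}\cdot\mathbb E_{\mathbb Q}[e^T;T\le0]$, the case $z=0$ gives the asymptotic formula for $q$. Changing measure back to $\mathbb P$ gives (10).

On a strip $|t|\le t_0$, (10) implies convergence of the two-dimensional Laplace transforms of the finite measures $q^{-1}\mathbb P\{(T,W)\in\cdot\}$. These measures therefore converge weakly on the strip. The region $t<-t_0$ contributes $O(e^{-t_0})$ to (11). For $t>t_0>c$, we have $|\psi(t,w)|\le c(1+t)e^{2(c-t-w)}$. By (10) with $z=-2$, this region contributes $O(\int_{t_0}^\infty(1+t)e^{-t}dt)$. Let $t_0\to\infty$. □

To state the consequences for the smoother, define the neighbor overlap and the function

$$
\Pi_n=\frac{\#\{i:r_i\le k,\ \tilde r_i\le k\}}k,\qquad\varrho(\gamma)=3\Phi(-\gamma/2)-e^{\gamma^2}\Phi(-3\gamma/2).
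$$

**Lemma 4** (From distance errors to fitted values). *In a measurement experiment with nonrandom $\tilde x$, suppose that $\widetilde D$ has a continuous law. Let $W$ be $\theta(\widetilde D^2-D^2)/2$ minus its $\mathbb Q$-mean, and suppose that $W$ is $\gamma$-admissible. Then*

$$
\Pi_n\to_p2\Phi(-\gamma/2). \tag{13}
$$

*If $\gamma=0$, then $\widetilde m_k$ is oracle equivalent. For any $\gamma$, if $\sqrt k\,h^\beta\to0$ and $\sigma^2$ is continuous at $x$, then*

$$
\sqrt k(\widetilde m_k-\widehat m_k)\Rightarrow N\Big(0,\frac83\sigma^2(x)\{1-\varrho(\gamma)\}\Big). \tag{14}
$$

**Proof.** The variables $T$ and $T+W$ are increasing functions of $D$ and $\widetilde D$. By (11),

$$
q^{-1}\mathbb P(T\le t)\to e^t,\qquad q^{-1}\mathbb P(T+W\le t)\to e^{t+\gamma^2/2}.
$$

Monotonicity makes both limits uniform on half-lines $(-\infty,c]$. Thus $U=e^T+o(1)$ and $\widetilde U=e^{T+W+\gamma^2/2}+o(1)$, uniformly where the respective exponents are bounded above. In particular, $\bar h\sim h$, and eventually $\widetilde U\le2$ implies $T+W\le1$. Since $D^2\le h^2(1+T_+)$ for large $n$, (11) yields (4).

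Put $\Gamma=e^{\gamma G+\gamma^2/2}$. Substituting $u=e^t$ in (11) and evaluating truncated lognormal moments gives

$$
q^{-1}\mathbb P(U\le1,\widetilde U\le1)\to\mathbb E\min(1,\Gamma^{-1})=2\Phi(-\gamma/2),
$$

$$
q^{-1}\mathbb E[K(U)K(\widetilde U)]\to\mathbb E\Big[\frac12-\frac\Gamma6;\Gamma\le1\Big]+\mathbb E\Big[\frac1{2\Gamma}-\frac1{6\Gamma^2};\Gamma>1\Big]=\frac{\varrho(\gamma)}3.
$$

The sets $\{i:r_i\le k\}$ and $\{i:U_i\le1\}$ are nested and differ in size by $O_p(\sqrt k)$. The same holds after reconstruction. The first limit and the binomial law of large numbers therefore prove (13).

Both $K(U)$ and $K(\widetilde U)$ have second moment $q/3$, so

$$
q^{-1}\mathbb E\{K(\widetilde U)-K(U)\}^2\to\tfrac23\{1-\varrho(\gamma)\}.
$$

Since $\varrho(0)=1$, Lemma 1 settles the case $\gamma=0$.

For (14), subtract the two expansions in Lemma 1. By (4), the regression part is $O_p(\sqrt k\,h^\beta)$. What remains is the centered i.i.d. sum $2k^{-1/2}\sum_i\{K(\widetilde U_i)-K(U_i)\}\varepsilon_i$. Its variance has the stated limit, because $\sigma^2$ is bounded and continuous at $x$ and (4) localizes the weighted curves. The fourth moments of its terms sum to $O(1/k)$, so Lyapunov's theorem applies. □

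### 4.2. A Necessary and Sufficient Resolution Condition

Suppose that, given $O$, the curve has law $N(\widetilde X,C)$ with a nonrandom covariance $C=C_n$. This holds whenever $(X,O)$ is jointly Gaussian. It covers fixed irregular grids, correlated Gaussian noise, local averages, and truncated principal-component scores. In this subsection the reconstruction is the conditional mean $\widetilde X$. Define the *resolution index*

$$
\Lambda_n=\theta^2\{\operatorname{tr}(CV)+\langle\mu,C\mu\rangle\}. \tag{15}
$$

For the target error $\zeta=\tilde x-x$, we require

$$
\theta^2\langle\zeta,V\zeta\rangle=O_p(\Lambda_n). \tag{16}
$$

This is immediate for a known target. Proposition 1 below verifies it for Cameron–Martin targets measured in the same way as the training curves.

**Theorem 3** (Exact resolution criterion). *Under (A1)–(A4) and (16), the following statements are equivalent.*

*(i) $\Lambda_n\to0$.*

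*(ii) The reconstructed smoother $\widetilde m_k$ is oracle equivalent.*

*(iii) Some estimator based on the measurements and responses is oracle equivalent.*

*The implication (i)$\Rightarrow$(ii) does not use (A4), and (iii)$\Rightarrow$(i) does not use (16).*

**Proof.** *Step 1: decomposition under $\mathbb Q$.* Put $y=\theta\|C\|$ and

$$
C_\theta=C(I+\theta C)^{-1},\qquad M=(I+\theta C)^{-1}(\widetilde X-x),\qquad R=Z-M.
$$

Tilting the conditional law of $Z$ shows that, under $\mathbb Q$, the residual $R\sim N(0,C_\theta)$ is independent of $O$. Since $Z\sim N(\mu,V)$, it follows that $M\sim N(\mu,V-C_\theta)$. In particular, $C_\theta\le V$. We also have $C/(1+y)\le C_\theta\le C$, so

$$
\Lambda_n\ge\theta^2\operatorname{tr}(CC_\theta)\ge\frac{\theta^2\operatorname{tr}C^2}{1+y}\ge\frac{y^2}{1+y}. \tag{17}
$$

Let

$$
W_1=\mathbb E_{\mathbb Q}(T\mid O)-T=-\theta\langle M,R\rangle-\tfrac\theta2(\|R\|^2-\operatorname{tr}C_\theta).
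$$

Then $\operatorname{Cov}_{\mathbb Q}(T,W_1)=-\operatorname{Var}_{\mathbb Q}W_1$, and

$$
\operatorname{Var}_{\mathbb Q}W_1=\theta^2\{\operatorname{tr}(C_\theta V)+\langle\mu,C_\theta\mu\rangle-\tfrac12\operatorname{tr}C_\theta^2\}\in\Big[\frac{\Lambda_n}{2(1+y)},\ \Lambda_n\Big]. \tag{18}
$$

Represent $M=\mu+(V-C_\theta)^{1/2}g_1$ and $R=C_\theta^{1/2}g_2$ with independent standard Gaussian sequences. Since $\theta\|V\|\le1$, the quadratic coefficient of $W_1$ has norm at most $\sqrt y+y$.

*Step 2: the reconstructed distance.* Fix $\zeta$. Up to an additive constant, $\theta(\widetilde D^2-D^2)/2=W_1+W_2+W_3$, where

$$
W_2=\theta^2\langle M,(C+\theta C^2/2)M\rangle,\qquad W_3=-\theta\langle(I+\theta C)\zeta,M\rangle.
$$

The Gaussian Poincaré inequality gives

$$
\operatorname{Var}_{\mathbb Q}W_2\le4\theta^3\,\mathbb E_{\mathbb Q}\|(C+\theta C^2/2)M\|^2\le y(2+y)^2\Lambda_n.
$$

Also $\langle\theta C\zeta,V\theta C\zeta\rangle\le y\langle\zeta,C\zeta\rangle\le y(1+y)\langle\zeta,V\zeta\rangle$, and hence

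$$
\operatorname{Var}_{\mathbb Q}W_3\le2(1+y+y^2)\,\theta^2\langle\zeta,V\zeta\rangle.
$$

Therefore the polynomial in Lemma 4 is $\gamma$-admissible whenever

$$
y\to0,\qquad\Lambda_n=O(1),\qquad\operatorname{Var}_{\mathbb Q}W_1\to\gamma^2,\qquad\theta^2\langle\zeta,V\zeta\rangle\to0. \tag{19}
$$

Under (19), $\widetilde X\sim N(0,\Sigma-C)$ is nonconstant for large $n$, so $\widetilde D$ has a continuous law and Lemma 4 applies. Its conclusions extend to an independent random $\zeta$ for which the last limit in (19) holds in probability. To see this, pass to almost surely convergent subsequences and condition on the target errors.

If $\Lambda_n\to0$, then (16)–(18) give (19) with $\gamma=0$. This proves (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is immediate.

*Step 3: reduction of the lower bound.* Suppose that (i) fails. Pass to a subsequence on which $\Lambda_n\ge c>0$ and either $y\to0$ or $y\ge c$. Put $K_0=K(e^T)$. The uniform approximation $U=e^T+o(1)$, which follows from (10) with $W=0$, gives $\mathbb E\{K(U)-K_0\}^2=o(q)$. By Lemma 2, it suffices to prove that along a further subsequence

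$$
\liminf q^{-1}\mathbb E\operatorname{Var}(K_0\mid O)>0. \tag{20}
$$

In proving (20), we may replace $C$ by any $C'$ with $0\le C'\le C$. Indeed, on an enlarged space, $X-\widetilde X$ is the sum of two independent centered Gaussian vectors, independent of $O$, with covariances $C-C'$ and $C'$. Revealing the first can only reduce the expected conditional variance.

*Step 4: the case $y\to0$.* Rescale $C$ so that $\Lambda_n=c$. Under $\mathbb Q$, let $R'$ be a copy of $R$ independent of $(O,R)$. Define $T'$ and $K_0'$ from $M+R'$, and extend $\mathbb P$ by $d\mathbb P\propto e^Td\mathbb Q$. Put $W=T'-T$.

By Step 1, $W$ has variance $2\operatorname{Var}_{\mathbb Q}W_1$, bounded covariance with $T$, and a quadratic coefficient of norm at most $2(\sqrt y+y)$. By (18), it is $\gamma$-admissible along a subsequence, with $\gamma^2\ge c$.

The measure $\min(1,e^W)d\mathbb P$ is proportional to $\min(e^T,e^{T'})d\mathbb Q$. It is therefore invariant under exchanging $R$ and $R'$. For every function $f$ of $O$, this symmetry gives

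$$
\mathbb E[(K_0-K_0')^2\min(1,e^W)]\le4\,\mathbb E\{K_0-f(O)\}^2.
$$

By (11), the left side divided by $q$ converges to

$$
\int e^t\,\mathbb E\big[\{K(e^t)-K(e^{t+\gamma G})\}^2\min(1,e^{\gamma G})\big]\,dt>0.
$$

Taking $f(O)=\mathbb E(K_0\mid O)$ proves (20).

*Step 5: the case $y\ge c$.* Replace $C$ by $(c/\theta)\,u\otimes u$, where $u$ is a leading unit eigenvector of $C$. Under $\mathbb P$ and given $O$, we then have $T=f(G)$ for a quadratic polynomial $f$ with leading coefficient $c/2$.

Put $b=\sqrt{5/c}$. Since $f(G+b)+f(G-b)=2f(G)+5$, the event $f(G)\ge-2$ forces one of $f(G\pm b)$ to be positive. Let $\pi_+=\mathbb P(T>0\mid O)$. The Gaussian shift formula and Cauchy–Schwarz yield

$$
\mathbb P(T\ge-2\mid O)\le2e^{b^2/2}\sqrt{\pi_+}.
$$

Choose $\epsilon_0\in(0,1/2)$ with $2e^{b^2/2}\sqrt{\epsilon_0}\le1/20$. On $\{\pi_+<\epsilon_0\}$, the last bound is at most $(1-\pi_+)/10$. As $\mathbb E(1-\pi_+)=q$, we obtain $\mathbb P(T\ge-2,\pi_+<\epsilon_0)\le q/10$.

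By (10), $\mathbb P(-2\le T\le-1)\sim(e^{-1}-e^{-2})q$, and $e^{-1}-e^{-2}>1/5$. Hence, eventually,

$$
\mathbb P(-2\le T\le-1,\ \pi_+\ge\epsilon_0)\ge q/10.
$$

Because $K_0=0$ when $T>0$, Cauchy–Schwarz gives $\operatorname{Var}(K_0\mid O)\ge\pi_+\mathbb E(K_0^2\mid O)$. Thus $\mathbb E\operatorname{Var}(K_0\mid O)\ge\epsilon_0(1-e^{-1})^2q/10$. This proves (20) and completes the proof. □

The same decomposition describes the transition at the threshold.

**Theorem 4** (Critical resolution). *Suppose that*

$$
\theta\|C\|\to0,\qquad\Lambda_n-\tfrac12\theta^2\operatorname{tr}C^2\to\gamma^2<\infty,\qquad\theta^2\langle\zeta,V\zeta\rangle\to_p0.
$$

*Then the overlap satisfies (13). If also $\sqrt k\,h^\beta\to0$ and $\sigma^2$ is continuous at $x$, the paired difference satisfies (14).*

**Proof.** By (17), $\Lambda_n-\frac12\theta^2\operatorname{tr}C^2\ge(1-y)\Lambda_n/2$, so $\Lambda_n$ is bounded. Since $y\to0$, replacing $C_\theta$ by $C$ in (18) changes the variance by $o(1)$. Thus (19) holds, and Lemma 4 applies. □

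For comparison, we evaluate the worst-case criterion of Section 3 for the same designs. Put $\kappa=\theta h$.

**Corollary 2** (Bounded errors under a Gaussian design). *The statements $\rho^*\to_p0$, uniform equivalence, and $\kappa\delta\to0$ are equivalent. When they hold, $\rho^*=O_p(\kappa\delta+\log k/k)$.*

**Proof.** By (10), the density of $T$ at $u$ is eventually at most $2qe^u$ everywhere, and at least $qe^u/2$ on any fixed compact set. The interval $(t,t+2\delta]$ for $D$ corresponds to an interval of length $2\theta\delta(t+\delta)$ for $T$. If $t\le\bar h$, its left endpoint is eventually at most one.

If $\kappa\delta\to0$, then $\delta/h=\kappa\delta/(\theta h^2)\to0$, and so $\omega(2)=O(\kappa\delta)$. At $t=H(q/2)\sim h$, the left endpoint tends to $-\log2$. For any $\delta$, this gives $\omega(1/2)\gtrsim\min(1,\kappa\delta)$. Apply Theorem 2. □

By (8), $\Lambda_n\le\kappa^2\|C\|$. In contrast, a tolerance obtained by bounding the curve errors $\|\widetilde X_i-X_i\|$ has $\delta^2\gtrsim\operatorname{tr}C$. Theorem 3 thus needs at most control of the operator norm of $C$, whereas that calibration needs control of its trace.

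### 4.3. Measured Targets and Linear Reconstructions

Suppose now that $O$ consists of finitely many linear functionals $\sum_jc_j\langle X,\phi_j\rangle$, with $\sum_jc_j^2\lambda_j<\infty$, plus independent centered Gaussian noise. Let $\widetilde X$ be any linear function of $O$, and let $\Omega$ be a trace-class upper bound for the covariance of $\widetilde X-X$. The target is measured and reconstructed by the same procedure, with independent noise.

**Proposition 1** (Linear reconstruction). *Suppose that $x$ has finite Cameron–Martin norm, $\|x\|_*^2=\sum_jx_j^2/\lambda_j<\infty$. Then conditional-mean reconstruction satisfies (16). For any linear reconstruction, $\widetilde m_k$ is oracle equivalent if*

$$
\kappa^2\|\Omega\|+\theta^2\operatorname{tr}\Omega^2\to0. \tag{21}
$$

**Proof.** For $u\in\mathcal H$, write $\langle u,\widetilde X-X\rangle=\sum_jc_j\langle X,\phi_j\rangle+\xi_u$, where $\xi_u$ is the noise part. Then $\sum_jc_j^2\lambda_j+\mathbb E\xi_u^2\le\langle u,\Omega u\rangle$.

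Under $\mathbb Q$, the noise keeps its law and remains independent of $X$. The curve has covariance $V\le\Sigma$ and mean $x+\mu$, with $|x_j+\mu_j|\le|x_j|$. Hence the $\mathbb Q$-covariance of $\widetilde X-X$ is at most $\Omega$, and Cauchy–Schwarz gives

$$
\max\{\mathbb E\langle u,\zeta\rangle^2,\ \mathbb E_{\mathbb Q}\langle u,\widetilde X-X\rangle^2\}\le(1+\|x\|_*^2)\langle u,\Omega u\rangle. \tag{22}
$$

For the conditional mean, take $\Omega=C$. Then $\mathbb E\langle\zeta,V\zeta\rangle\le(1+\|x\|_*^2)\operatorname{tr}(CV)$, which proves (16).

In general, put $\Delta=\widetilde X-X-\zeta$. Up to centering, the polynomial in Lemma 4 is $W=\theta\langle Z,\Delta\rangle+\theta\|\Delta\|^2/2$. Given $\zeta$, the $\mathbb Q$-covariance of $(Z,\Delta)$ is at most $2\operatorname{diag}(V,\Omega)$. The Gaussian Poincaré inequality yields

$$
\operatorname{Var}_{\mathbb Q}W\le2\theta^2\,\mathbb E_{\mathbb Q}\{\langle\Delta,V\Delta\rangle+\langle Z+\Delta,\Omega(Z+\Delta)\rangle\}.
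$$

By (8) and (22), the average of this bound over $\zeta$ is $O(\kappa^2\|\Omega\|+\theta^2\operatorname{tr}\Omega^2)$. Under (21), $\|\Omega\|\to0$, so $\widetilde X$ is eventually nonconstant and $\widetilde D$ has a continuous law. Apply Lemma 4 with $\gamma=0$, conditioning on $\zeta$ as in Step 2 of Theorem 3. □

## 5. Resolution Thresholds for Grid Measurements

Let $\phi_j(t)=\sqrt2\sin(\pi jt)$. Each curve is observed at $1/(p+1),\dots,p/(p+1)$ with independent $N(0,\tau^2)$ errors. Both $p$ and $\tau$ may depend on $n$. Put $\epsilon^2=\tau^2/(p+1)$.

### 5.1. Finite-Rank Curves

In Section 6.2 of [1], the curves lie in the span of a fixed number $J\le p$ of sines. Least squares reduces the data, without loss of information, to $\widetilde X=X+\epsilon\xi$ and $\tilde x=x+\epsilon\xi_0$, where $\xi,\xi_0$ are independent $N_J(0,I)$ vectors. The design need not be Gaussian. The next result removes the logarithm from the resolution condition (21) of that paper and shows that the remaining condition is sharp.

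**Proposition 2** (Finite-rank threshold). *If $F(t)\sim c_xt^d$ with $d>0$, then $\widetilde m_k$ is oracle equivalent whenever*

$$
p\,(k/n)^{2/d}/\tau^2\to\infty. \tag{23}
$$

*If $X$ has a density on $\mathbb R^J$ that is continuous and positive at $x$, then $d=J$, and under (A4) condition (23) is necessary for any estimator to be oracle equivalent.*

**Proof.** Condition (23) says that $\epsilon=o(h)$. Condition on $\xi_0$ and put $\Xi=\|\xi\|+\|\xi_0\|$, which is independent of $D$. Both $\{D\le th\}$ and $\{\widetilde D\le th\}$ lie between the events $\{D\le th\pm\epsilon\Xi\}$. Since $F(u)\lesssim u^d$ for all $u>0$, dominated convergence shows that both bounding events have probability $q\{t^d+o(1)\}$.

It follows that $\{U\le u\}$ and $\{\widetilde U\le u\}$ differ by probability $o(q)$ for each $u$, and by at most $2q$ for $u\le1$. The identity $K(U)=\int_0^1\mathbf 1\{U\le u\}du$ then gives $\mathbb E|K(\widetilde U)-K(U)|=o(q)$. Eventually $\widetilde U\le2$ implies $D\le3^{1/d}h+\epsilon\Xi$. Hence

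$$
\mathbb E[D^2;\widetilde U\le2]\lesssim\mathbb E(3^{1/d}h+\epsilon\Xi)^{d+2}=O(qh^2),
$$

and Lemma 1 proves sufficiency.

Conversely, suppose $\epsilon\ge ch$ along a subsequence. The observation can be generated by adding independent noise to $O'=X+ch\xi$, so it suffices to refute (5) for $O'$. On the product of two unit balls, the joint density of $((X-x)/h,(O'-x)/h)$ is at least a constant multiple of $q$. As a function of $z=(X-x)/h$, the weight $K(U)$ converges uniformly on the unit ball to $1-\|z\|^J$. This function is not constant, so $\mathbb E\operatorname{Var}\{K(U)\mid O'\}\gtrsim q$. Lemma 2 completes the proof. □

### 5.2. Infinite-Rank Curves

Let $X$ be centered Gaussian with the sine eigenbasis and $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$. The Brownian bridge has $\lambda_j=(\pi j)^{-2}$. Assume that

$$
\sum_{j>J}x_j^2=O(J^{1-\alpha}). \tag{24}
$$

This holds for every Cameron–Martin target and, by the strong law applied to dyadic blocks, for almost every path of $X$. Put $\ell=\log(n/k)$.

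**Theorem 5** (Infinite-rank threshold).

*(i) We have $\Lambda_n\to0$ if and only if*

$$
\ell^{\alpha+1}\Big(\frac{\tau^2}p+p^{-\alpha}\Big)\to0. \tag{25}
$$

*In particular, under (A4), no estimator is oracle equivalent when (25) fails.*

*(ii) Suppose that $\|x\|_*<\infty$ and that the target is measured like the training curves. Under (25), least-squares reconstruction on the first $J=\min(p,\lceil\ell^2\rceil)$ sines makes $\widetilde m_k$ oracle equivalent. This rule uses neither the eigenvalues nor $\tau$.*

*(iii) For the Brownian bridge, the known target $x=0$, and conditional-mean reconstruction, Theorem 4 applies whenever*

$$
32\,\ell^3\Big(\frac{\tau^2}p+\frac1{12p^2}\Big)\to\gamma^2<\infty.
$$

**Proof.** We first determine $\theta$. The formula for $q$ in Lemma 3 and the Gaussian Laplace transform give

$$
2\ell=\sum_j\{\log(1+\theta\lambda_j)-\theta v_j\}+\sum_j\frac{\theta^2\lambda_jx_j^2}{(1+\theta\lambda_j)^2}+2\log s+O(1). \tag{26}
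$$

Put $N=\theta^{1/\alpha}$. Integral comparison shows that the first sum and $\theta\operatorname{tr}V$ are both of order $N$. The second sum and $\theta\|\mu\|^2$ are each at most

$$
\theta\sum_j\frac{x_j^2}{1+\theta\lambda_j}\lesssim\theta\sum_jx_j^2\min\{1,(j/N)^\alpha\}\lesssim N,
$$

where the last step uses (24) on dyadic blocks. Thus $s^2\le\theta h^2\asymp N$, and (26) gives $\ell\asymp N$. Consequently,

$$
\theta\asymp\ell^\alpha,\qquad h^2\asymp\ell^{1-\alpha},\qquad\kappa^2\asymp\ell^{\alpha+1}. \tag{27}
$$

Next we determine $C$. For $l\le p$, let $\mathcal A_l=\{j\ge1:j\equiv\pm l\pmod{2(p+1)}\}$. The discrete sine transform turns the data into

$$
O^{(l)}=\sum_{j\in\mathcal A_l}\pm\langle X,\phi_j\rangle+\epsilon\xi_l,\qquad l=1,\dots,p,
$$

with independent standard normal $\xi_l$ and a plus sign at $j=l$. Coordinates whose index is divisible by $p+1$ are unobserved. Put

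$$
\eta=\frac{\tau^2}p+p^{-\alpha},\qquad\eta_l=\epsilon^2+\sum_{j\in\mathcal A_l\setminus\{l\}}\lambda_j.
$$

Then $\eta_l\asymp\eta$ uniformly in $l$. The operator $C$ is block diagonal, and $C_{ll}=\lambda_l\eta_l/(\lambda_l+\eta_l)$. Its block on $\mathcal A_l$ has trace at most $2\eta_l$. The unobserved coordinates have variance $O(p^{-\alpha})$. Therefore $\|C\|\lesssim\eta$.

For (i), the upper bound is $\Lambda_n\le\kappa^2\|C\|\lesssim\ell^{\alpha+1}\eta$. For $l\le\min(p,\ell)$, we have $v_l\asymp1/\theta$ and $C_{ll}\gtrsim\min(1/\theta,\eta)$. Hence

$$
\Lambda_n\gtrsim\min(p,\ell)\min(1,\theta\eta).
$$

If $\Lambda_n\to0$, then $\theta\eta\to0$, which forces $p/\ell\to\infty$. The lower bound then gives $\ell\theta\eta\to0$, which is (25). The last claim in (i) follows from Theorem 3.

For (ii), least squares gives $\widetilde X=\sum_{l\le J}O^{(l)}\phi_l$. Splitting its error into retained and omitted coordinates bounds the error covariance by

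$$
\Omega=2\operatorname{diag}(\eta_1,\dots,\eta_J,\lambda_{J+1},\lambda_{J+2},\dots).
$$

Put $\chi=\ell^{\alpha+1}(\eta+J^{-\alpha})$. Then $\chi\le2\ell^{\alpha+1}\eta+\ell^{1-\alpha}\to0$. By (27),

$$
\kappa^2\|\Omega\|\lesssim\chi,\qquad\theta^2\operatorname{tr}\Omega^2\lesssim\ell^{2\alpha}J(\eta+J^{-\alpha})^2\lesssim\chi^2.
$$

Proposition 1 applies.

For (iii), Riemann sums in (8) and (26) give $h^2\sim1/(2\sqrt\theta)$ and $\ell\sim\sqrt\theta/4$. Thus $\kappa^2\sim32\ell^3$. The hypothesis implies $\eta=O(\ell^{-3})$ and $p/\ell\to\infty$. For each fixed $c_0$, uniformly in $l\le c_0\ell$,

$$
C_{ll}\sim\eta_l\sim\frac{\tau^2}p+\sum_{r\ge1}\frac2{(2\pi rp)^2}=\frac{\tau^2}p+\frac1{12p^2}.
$$

The indices above $c_0\ell$ carry a fraction $O(1/c_0)$ of $\operatorname{tr}V$, and all $C_{jj}$ are $O(\eta)$. Letting $c_0\to\infty$ shows that $\Lambda_n\to\gamma^2$. Finally, $\theta\|C\|=O(1/\ell)$ and

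$$
\theta^2\operatorname{tr}C^2\le\theta^2\|C\|\sum_j\min(\lambda_j,\|C\|)=O(\ell^4\eta^{3/2})\to0.
$$

These are the hypotheses of Theorem 4. □

By (A2) and (27), $k$ is at most a power of $\log n$, so $\ell\sim\log n$. For a Brownian bridge, the exact requirement is therefore $p/(\log n)^3\to\infty$ when $\tau>0$ is fixed, and $p/(\log n)^{3/2}\to\infty$ when $\tau=0$.

With fixed noise, $\operatorname{tr}C\asymp p^{-1/2}$. Bounding the curve errors and applying even the sharp worst-case criterion of Corollary 2 would require $p\gg(\log n)^6$. The correct exponent comes from using the distribution of the reconstruction errors.

## 6. Discussion

Theorems 2 and 3 use different information about the reconstruction. If only a bound on distance errors is available, the crowding modulus is decisive, and the design can have any continuous radial law. If the measurement mechanism is known, a coarser grid may suffice. For Gaussian curves, the index $\Lambda_n$ gives the exact requirement, and no other processing of the measurements and responses can weaken it.

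The lower bounds concern reproduction of the exact-curve fit on the same sample. They do not assert a larger risk for estimating $m(x)$. As shown in [1], a reconstructed smoother can have a valid marginal limit without paired equivalence, and Theorem 4 quantifies how far apart the two fits then are.

The results are pointwise and asymptotic, with deterministic $k$. Conditional-mean reconstruction requires the covariance, and the least-squares rule in Theorem 5 uses a known eigenbasis. We do not treat estimated eigenfunctions or give an explicit index for non-Gaussian infinite-dimensional designs. Finite-sample accuracy has not been studied numerically, and convergence may be slow because the natural parameter is $\log(n/k)$.

## 7. Conclusions

The sufficient local resolution condition of [1] can be replaced by exact criteria. For bounded errors, the criterion needs neither polynomial small balls nor a radial density, and it holds whenever $k\to\infty$. For Gaussian curves and measurements, oracle equivalence is attainable exactly when $\Lambda_n\to0$, under the stated response and target conditions. On a regular grid this yields sharp polylogarithmic thresholds, which least squares attains, and an explicit limit law at critical resolution.

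## References

1. Bouabsa, W.; Alshahrani, F. Functional regression with reconstructed curves: Local rank stability and optimized confidence certificates. *Mathematics* **2026**, *14*, 3969.
2. Forzani, L.; Fraiman, R.; Llop, P. Nonparametric regression based on discretely sampled curves. *REVSTAT Stat. J.* **2020**, *18*, 1–26.
3. Xing, Y.; Song, Q.; Cheng, G. Predictive power of nearest neighbors algorithm under random perturbation. *Proc. Mach. Learn. Res.* **2021**, *130*, 496–504.
4. Guha Niyogi, P.; Dey, P. Nonparametric regression with measurement error in Banach spaces. *arXiv* **2026**, arXiv:2609.14844.
5. Hall, P.; Miller, H. Modeling the variability of rankings. *Ann. Stat.* **2010**, *38*, 2652–2677.
6. Vandaele, R.; Kang, B.; De Bie, T.; Saeys, Y. The curse revisited: When are distances informative for the ground truth in noisy high-dimensional data? *arXiv* **2021**, arXiv:2109.10569.
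7. Sao, P. Exact limits of random projections for preserving geometry: Distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. *arXiv* **2026**, arXiv:2609.02155.
8. Kannan, R.; Shin, K.; Woodruff, D. SVD provably denoises nearest neighbor data. *arXiv* **2026**, arXiv:2604.03831.
9. Sytaya, G.N. On some asymptotic representations of the Gaussian measure in a Hilbert space. *Theory Stoch. Process.* **1974**, *2*, 93–104. (In Russian)
10. Dembo, A.; Mayer-Wolf, E.; Zeitouni, O. Exact behavior of Gaussian seminorms. *Stat. Probab. Lett.* **1995**, *23*, 275–280.
11. Lifshits, M.A. On the lower tail probabilities of some random series. *Ann. Probab.* **1997**, *25*, 424–442.
12. Hüsler, J.; Reiss, R.-D. Maxima of normal random vectors: Between independence and complete dependence. *Stat. Probab. Lett.* **1989**, *7*, 283–286.
13. Yao, F.; Müller, H.-G.; Wang, J.-L. Functional data analysis for sparse longitudinal data. *J. Am. Stat. Assoc.* **2005**, *100*, 577–590.
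14. Stute, W. Asymptotic normality of nearest neighbor regression function estimates. *Ann. Stat.* **1984**, *12*, 917–926.
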